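\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\eps}{\epsilon}

\title{Nearly optimal spectrally-normalized margin bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margin bound of Bartlett, Foster, and Telgarsky multiplies the product of a network's spectral norms by a correction factor $(\sum_i\beta_i^{2/3})^{3/2}$, where $\beta_i$ is the ratio of a $(2,1)$ norm to the spectral norm in layer $i$. This paper reduces the factor to $\sum_i\beta_i$ under the same hypotheses. For coordinate-wise nonlinearities, it also proves the bound with the factor $(\sum_i r_ir_{i+1})^{1/2}$, where $r_i$ is the stable rank of layer $i$. The second bound has no dependence on width, and improves a recent sample complexity bound of Shamir from $1/\eps^4$ to $1/\eps^2$, up to logarithms. Lower bounds built from locally decodable codes show that both factors are nearly optimal, already for ReLU networks.
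\end{abstract}

\section{Overview}

A norm-based generalization bound for a deep network has two parts. The product of the spectral norms fixes the scale of the outputs, and a correction factor accounts for the freedom that remains at that scale. Linear predictors already force the first part. How large must the second be?

Two answers stand out. \citet{BFT} obtain the rate $n^{-1/2}$ on $n$ examples, but their factor grows as $L^{3/2}$ over $L$ similar layers. It also uses $(2,1)$ norms, which can exceed Frobenius norms by the square root of the width. \citet{Shamir} needs only Frobenius and spectral norms when the nonlinearities act coordinate-wise, and has a much milder dependence on depth, but obtains the rate $n^{-1/4}$.

Each loss has a specific source. The first analysis adds the approximation errors of the layers with the triangle inequality. The second keeps about $1/\eps^2$ neurons in each layer and then pays for every weight between them. Both losses can be removed.

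\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:main} gives two multiclass margin bounds with rate $n^{-1/2}$. Part \textbf{(a)} allows arbitrary Lipschitz nonlinearities and reference matrices, and saves up to a factor $\sqrt L$ over \citet{BFT}. Part \textbf{(b)} treats coordinate-wise nonlinearities, saves up to a factor $L$ through depth alone, and also removes all dependence on width.
\item Theorem~\ref{thm:lower} gives nearly matching lower bounds. It also shows that part (b) extends neither to distances from reference matrices nor to general nonlinearities.
\end{itemize}

The setting is that of \citet{BFT}. Fix nonlinearities $\sigma_1,\dots,\sigma_L$, where $\sigma_i$ is $\rho_i$-Lipschitz in the Euclidean norm and $\sigma_i(0)=0$, and fix reference matrices $M_1,\dots,M_L$. Weight matrices $\cA=(A_1,\dots,A_L)$, with all dimensions at most $W$, define
\[
F_\cA(x):=\sigma_L(A_L\sigma_{L-1}(A_{L-1}\cdots\sigma_1(A_1x)\cdots))\in\R^k .
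\]
The inputs $x_1,\dots,x_n\in\R^d$ are the rows of $X$, and nonlinearities act on matrices column by column. The entry-wise (Frobenius) norm is $\|\cdot\|_2$, the spectral norm is $\|\cdot\|_\sigma$, and $\|A^\top\|_{2,1}$ is the sum of the Euclidean norms of the rows of $A$. For nonzero weight matrices, set
\[
s_i:=\|A_i\|_\sigma,\qquad
\beta_i:=\frac{\|A_i^\top-M_i^\top\|_{2,1}}{s_i},\qquad
r_i:=\frac{\|A_i\|_2^2}{s_i^2},\qquad r_{L+1}:=1,
\]
and
\[
\Lambda_\cA:=\prod_{i=1}^L\rho_is_i,\qquad
S_\cA:=\Lambda_\cA\sum_{i=1}^L\beta_i,\qquad
Q_\cA:=\sum_{i=1}^Lr_ir_{i+1}.
\]
Thus $Q_\cA$ counts the parameters of a network whose widths are the stable ranks $r_i$. Let $\hR_\gamma$ be the empirical ramp risk (Section~\ref{sec:margin}), which is at most the fraction of examples with margin at most $\gamma$. Lastly, let $J(z_1,z_2,\dots)$ be the least integer $J\ge2$ such that all $z_j$ lie in $[2^{-J},2^J]$, or $\infty$ if there is none. It enters only through $\ln J$, a doubly logarithmic price for not fixing the norms in advance.

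\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $n,k\ge2$, and let $(x,y),(x_1,y_1),\dots,(x_n,y_n)$ be iid from a distribution on $\R^d\times\{1,\dots,k\}$. With probability at least $1-\delta$, every $\gamma>0$ and every $\cA$ with nonzero matrices satisfy both statements below.
\begin{enumerate}
\item[\textup{(a)}] With $J=J(\gamma,S_\cA,s_1,\dots,s_L)$,
\[
\Pr\Big[\arg\max_jF_\cA(x)_j\ne y\Big]\le\hR_\gamma(F_\cA)
+C\,\frac{\|X\|_2\,S_\cA}{\gamma n}\ln(n)\sqrt{\ln(LWJ)}+C\sqrt{\frac{\ln(J/\delta)}n}.
\]
\item[\textup{(b)}] If every $\sigma_i$ acts coordinate-wise, then with $J=J(\gamma,\Lambda_\cA,Q_\cA)$,
\[
\Pr\Big[\arg\max_jF_\cA(x)_j\ne y\Big]\le\hR_\gamma(F_\cA)
+C\,\frac{\|X\|_2\,\Lambda_\cA\sqrt{Q_\cA}}{\gamma n}\ln^3(nk)+C\sqrt{\frac{\ln(J/\delta)}n}.
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:cases} compares these bounds with their predecessors. Section~\ref{sec:analysis} outlines the proofs, states the lower bounds, and discusses related work. Open problems are in Section~\ref{sec:open}, and complete proofs are in the appendix.

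\section{Case studies}\label{sec:cases}

Constants and logarithms are suppressed in this section. Theorem 1.1 of \citet{BFT} has the form of Theorem~\ref{thm:main} with complexity $\Lambda_\cA(\sum_i\beta_i^{2/3})^{3/2}$, which is always at least $S_\cA$. No row of $A_i$ is longer than $s_i$, so $r_i\le\beta_i$ when $M_i=0$. Moreover $Q_\cA\le\sum_{i\le L}r_i^2$. For zero reference matrices, the correction factors are therefore ordered as
\[
\sqrt{Q_\cA}\ \le\ \Big(\sum_i\beta_i^2\Big)^{1/2}\ \le\ \sum_i\beta_i\ \le\ \Big(\sum_i\beta_i^{2/3}\Big)^{3/2}.
\]

\paragraph{Residual networks.}
Take $L\ge2$, $M_i=I$, $\rho_i=1$, $\|A_i-I\|_\sigma\le1/L$, and $\|A_i^\top-I\|_{2,1}=b/L$, as when a differential equation is discretized in $L$ steps. The earlier complexity is $b\sqrt L$, which diverges as the discretization is refined. In contrast, $S_\cA$ has order $b$.

\paragraph{Wide networks of small stable rank.}
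Take a ReLU network with scalar output, unit inputs, and $s_i=1$. Suppose each hidden layer has stable rank $r$ and $W$ rows of equal length, so that $\beta_i=\sqrt{Wr}$. The following sample sizes suffice for Rademacher complexity $\eps$.
\begin{center}
\begin{tabular}{cccc}
\toprule
\citet{BFT}&\citet{GRS}&\citet{Shamir}&This paper\\
\midrule
$WrL^3/\eps^2$&$r^{L-1}L/\eps^2$&$r^2L/\eps^4$&$r^2L/\eps^2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Analysis of the margin bounds}\label{sec:analysis}

The letters $C$ and $c$ denote positive constants which may change from line to line. They are universal except where stated otherwise.

\subsection{From margins to covers}\label{sec:margin}

For $v\in\R^k$, define the ramp loss
\[
\ell_\gamma(v,y):=\min\Big\{1,\max\Big\{0,\,1-\big(v_y-\max_{j\ne y}v_j\big)/\gamma\Big\}\Big\},
\]
and let $\hR_\gamma(f):=n^{-1}\sum_t\ell_\gamma(f(x_t),y_t)$. The loss is nondecreasing in $\gamma$, and it is $(2/\gamma)$-Lipschitz in $v$ with respect to $\|\cdot\|_\infty$. For $U\subseteq\R^n$, let $\Rad(U):=n^{-1}\E\sup_{u\in U}\langle\zeta,u\rangle$, with $\zeta$ uniform on $\{\pm1\}^n$. The following standard fact is proved as Lemma 3.1 of \citet{BFT}.

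\begin{lemma}\label{lem:margin}
Fix $\gamma>0$ and a class $\cF$. With probability at least $1-\delta$, every $f\in\cF$ satisfies
\[
\Pr\Big[\arg\max_jf(x)_j\ne y\Big]\le\hR_\gamma(f)+2\Rad\big(\{(\ell_\gamma(g(x_t),y_t))_{t\le n}:g\in\cF\}\big)+3\sqrt{\frac{\ln(2/\delta)}{2n}}.
\]
\end{lemma}

Let $\cN(U,\eps,\|\cdot\|)$ be the least number of balls of radius $\eps$, with arbitrary centers, that cover $U$. If $U$ has Euclidean diameter at most $D$, then Dudley's entropy integral gives, for $0<\alpha\le D$,
\begin{equation}\label{eq:dudley}
n\,\Rad(U)\le C\alpha\sqrt n+C\int_\alpha^D\sqrt{\ln\cN(U,\eps,\|\cdot\|_2)}\,d\eps .
\end{equation}
The rate $n^{-1/2}$ will thus follow from log covering numbers of order $1/\eps^2$.

\subsection{Covering number upper bounds}

Part (a) rests on the following cover.

\begin{theorem}\label{thm:coverA}
Fix $X$, a number $S>0$, and an integer $J\ge2$. Let $\cH$ consist of the matrices $F_\cA(X^\top)$ with $S_\cA\le S$ and all $s_i\in[2^{-J},2^J]$. Then for every $\eps>0$,
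\[
\ln\cN(\cH,\eps,\|\cdot\|_2)\le1+\frac{32S^2\|X\|_2^2}{\eps^2}\ln(7L^2W^2J).
\]
\end{theorem}

The proof rounds each layer at random and without bias. The new error is then uncorrelated with the inherited error, so their squares add \emph{before} the nonlinearity is applied. It does not matter that the nonlinearity introduces bias afterwards.

Part (b) needs a different cover. Call $\phi:\R\to\R$ \emph{admissible} if it is $1$-Lipschitz and $\phi(0)=0$. Fix $L$, $k$, and $X$ with $\|X\|_2\le1$. Given positive integers $R_1,\dots,R_L$, a \emph{normalized network with profile $(R_i)$} has arbitrary hidden widths, matrices with $\|A_i\|_\sigma\le1$ and $\|A_i\|_2^2\le R_i$, an admissible function at each hidden neuron, and $k$ linear outputs. Let $\cH(Q)\subseteq\R^{k\times n}$ collect the outputs on $X^\top$ of all normalized networks with $\sum_{i=1}^LR_iR_{i+1}\le Q$, where $R_{L+1}:=1$. The norm suited to the ramp loss is $\|V\|_{\infty,2}:=(\sum_t\max_jV_{jt}^2)^{1/2}$.

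\begin{theorem}\label{thm:coverB}
For $Q\ge L$ and $0<\eps\le1$,
\[
\ln\cN(\cH(Q),\eps,\|\cdot\|_{\infty,2})\le\frac{CQ}{\eps^2}\ln^4\Big(\frac{2nkL}\eps\Big).
\]
\end{theorem}

To outline the proof, regard a neuron as the vector in $\R^n$ of its values on the data.

\textbf{(I)} At layer $i$, a cover element specifies subspaces $E_0,\dots,E_T$ of $\R^n$, where $2^T\approx\eps^{-2}$. The subspace $E_l$ has dimension about $R_i2^l$, and it approximates all pre-activations of the layer with total squared error proportional to $2^{-l}$. Describing one neuron at resolution $l$ therefore takes about $R_i2^l$ bits.

\textbf{(II)} The activations are written as a telescoping sum over resolutions, and the action of $A_{i+1}$ on each difference is estimated by sampling neurons. The difference at resolution $l$ is small, so about $R_{i+1}2^{T-l}$ samples suffice. Every resolution thus costs about $R_iR_{i+1}2^T$ bits. Describing all sampled neurons at full resolution would instead cost $R_iR_{i+1}4^T$.

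\textbf{(III)} The same estimator, run at each coarser accuracy, supplies the subspaces for layer $i+1$. A single potential function charges both the variance and the approximation error of these subspaces to the squared norm that the network loses as the data pass through it. The total loss is bounded regardless of depth.

The next corollary puts the result in the setting of \citet{Shamir}.

\begin{corollary}\label{cor:rad}
Let $L\ge2$ and $0<a_i\le f_i$, with $a_L=f_L$. Let $\cF$ consist of the networks of any width with admissible hidden activations, one linear output, $\|A_i\|_\sigma\le a_i$, and $\|A_i\|_2\le f_i$. Then
\[
\Rad\big(\{F(X^\top):F\in\cF\}\big)\le\frac{C\|X\|_2\ln^3(2n)}n\Big(\prod_{i=1}^La_i\Big)
\bigg(\sum_{i=1}^{L-1}\Big(\frac{f_if_{i+1}}{a_ia_{i+1}}\Big)^2\bigg)^{1/2}.
\]
\end{corollary}

\subsection{Rademacher complexity lower bounds}

A real-valued class \emph{shatters $n_0$ points with margin $\gamma$} if there are $x_1,\dots,x_{n_0}$ in the unit ball such that, for each $y\in\{\pm1\}^{n_0}$, some $f$ in the class has $y_tf(x_t)\ge\gamma$ for all $t$. If each point is repeated $n/n_0$ times, Khintchine's inequality shows that the Rademacher complexity is at least $\gamma\sqrt{n_0/(2n)}$. Hence $\gamma\sqrt{n_0}$ is the quantity to compare with $S_\cA$ and $\Lambda_\cA\sqrt{Q_\cA}$. The ReLU networks below have no biases and one linear output.

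\begin{theorem}\label{thm:lower}
For each $\kappa\in(0,1)$ there is $c>0$ such that the following hold.
\begin{enumerate}
\item[\textup{(i)}] Let $W\ge1/c$ and $3\le L\le W$. ReLU networks of depth $L$ and width at most $W$ with $\Lambda_\cA\le1$ shatter at least $cW^{2-\kappa}L$ points with margin $cW^{-\kappa}$.
\item[\textup{(ii)}] Let $b_1,\dots,b_L\ge0$ have sum $b\ge1/c$. There is a class of ReLU networks of depth $L+3$ and width at most $b^{2+\kappa}/c$ that shatters at least $cb^2$ points with margin $cb^{-\kappa}$. All its matrices have spectral norm $1$, the last three are fixed, and the first $L$ satisfy $\|A_i^\top-I\|_{2,1}\le b_i$ and $\sum_{i\le L}\|A_i-I\|_2\le3$.
\item[\textup{(iii)}] Let $b\ge L/c$. For suitable fixed Lipschitz nonlinearities, networks of depth $L+1$ and width at most $b^3$ with $M_i=0$, $\beta_i\le b$, and $\Lambda_\cA\le1$ shatter at least $cb^2L^2$ points with margin $c$.
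\end{enumerate}
\end{theorem}

In (i), $Q_\cA\le W^2L$, so the factor $\sqrt{Q_\cA}$ is attained up to an arbitrarily small power of $W$, in stable rank and depth together. In (ii), the factor $\sum_i\beta_i$ is attained up to an arbitrarily small power, however it is divided among the layers. The Frobenius distances in (ii) are bounded, so they cannot replace the Frobenius norms in Theorem~\ref{thm:main}(b). Finally, (iii) shows that general nonlinearities force linear growth in $L$ even when $M_i=0$.

\subsection{Related work}

The closest work to part (b) is that of \citet{Shamir}. For the class in Corollary~\ref{cor:rad}, with $L\ge3$ and $a_i=1$, his Theorem 1 gives sample complexity $\widetilde O(\eps^{-4}\sum_if_i^2f_{i+1}^2)$. The sum of adjacent products is due to him. So are several ingredients used below: treating the leading singular directions separately and sampling neurons for the remainder, charging the variance to lost squared norm, and approximating an activation with error proportional to $|z|-|\phi(z)|$.

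Sampling the terms of a telescoping sum at different rates is the multilevel Monte Carlo method \citep{Giles}. \citet{DG24} use this idea to obtain the rate $n^{-1/2}$ for one hidden layer, where the layer's input is fixed. The new step here is to regenerate the whole hierarchy of approximations at every layer with no loss that accumulates over depth.

Part (a) retains the empirical Maurey-type cover of \citet{BFT}, which builds on \citet{Zhang}. Unbiased random compression of networks was developed by \citet{DG19}, and the addition of variances across layers also appears in \citet{Shamir}.

Among other bounds, that of \citet{NBS} is implied by \citet{BFT} up to logarithms. The $n^{-1/2}$ bounds of \citet{GRS} and \citet{Sellke} are free of width but involve the product of the Frobenius norms. Bounds that exploit further properties of the trained network on its data \citep{AGNZ,WeiMa} are not directly comparable with Theorem~\ref{thm:main}.

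Lower bounds of order $\sqrt{W/n}$ under spectral constraints appear in \citet{GRS} and \citet{NLBLS}; Theorem~\ref{thm:lower}(i) gives nearly $W\sqrt{L/n}$. \citet{DG24} and \citet{MS} obtain lower bounds by Lipschitz extension from a separated set, and (iii) borrows that device. Parts (i) and (ii) replace the extension by a ReLU implementation of the classical local decoder for Reed--Muller codes \citep[see][]{Yekhanin}.

\section{Further observations and open problems}\label{sec:open}

\paragraph{Distance from initialization.}
\citet{DG24} bound the sample complexity of two-layer networks by spectral norms and Frobenius distance from a reference, with logarithmic dependence on width, and ask whether their results extend to deeper networks. The logarithmic dependence does not. Take $L=1$ in Theorem~\ref{thm:lower}(ii). The first ReLU acts as the identity in that construction, so the first two matrices can be merged. The resulting three-layer class has bounded spectral norms and Frobenius distances, yet $\gamma^2n_0$ is nearly linear in its width.

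\paragraph{Remaining gaps.}
The logarithms in Theorem~\ref{thm:main} have not been optimized. The ReLU lower bounds lose a small power, and (i) treats only equal widths with $L\le W$. Is Corollary~\ref{cor:rad} tight up to logarithms for every profile?

\paragraph{Trained networks.}
The results here concern the worst case, and no experiments are reported. Can $\Lambda_\cA$ in part (b) be replaced by Jacobian norms measured on the data?

\appendix
\section{Proofs}

Throughout the appendix, $\|\cdot\|$ means $\|\cdot\|_2$. For a subspace $E\subseteq\R^n$, the orthogonal projection onto $E$ is $P_E$, and $P_E^\perp:=I-P_E$. Multiplying a matrix by $P_E$ on the right projects its rows.

\subsection{Proof of the general covering bound (Theorem~\ref{thm:coverA})}

Put $0$ in the cover. Fix a network in the class and write $B:=\Lambda_\cA\|X\|$. Since $\|F_\cA(X^\top)\|\le B$, it may be assumed that $\eps<B$. Let $H_0:=X^\top$ and $H_i:=\sigma_i(A_iH_{i-1})$. Set $G_i:=\prod_{j>i}\rho_js_j$, so that $G_i\|H_i\|\le B$ and $\rho_iG_i=G_{i-1}/s_i$. Define
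\[
t:=\frac{\eps^2}{4S\|X\|},\qquad p_i:=\Big\lceil\log_2\prod_{j>i}s_j\Big\rceil,\qquad
t_i:=\frac t{2^{p_i}\prod_{j\ge i}\rho_j}.
\]
Then $|p_i|\le LJ$ and $t/2\le t_i\rho_iG_i\le t$.

\paragraph{Rounding.}
Start from $\widehat H_0:=X^\top$. Given $\widehat H_{i-1}$, write its $l$th row as $\lambda_lh_l^\top$, where $\lambda_l\ge0$ and $h_l$ is a unit vector, fixed by convention if $\lambda_l=0$. With $c_{jl}:=(A_i-M_i)_{jl}\lambda_l$,
\[
(A_i-M_i)\widehat H_{i-1}=\sum_{j,l}c_{jl}\mathbf e_jh_l^\top,\qquad
\sum_{j,l}|c_{jl}|\le\beta_is_i\|\widehat H_{i-1}\|,
\]
by Cauchy--Schwarz in each row. Independently round each $c_{jl}/t_i$ to an adjacent integer $N_{ijl}$, preserving its mean. Conditionally on $\widehat H_{i-1}$, both $\E|N_{ijl}|$ and the variance of $N_{ijl}$ are at most $|c_{jl}|/t_i$. Set
\[
\widehat Y_i:=M_i\widehat H_{i-1}+t_i\sum_{j,l}N_{ijl}\mathbf e_jh_l^\top,\qquad\widehat H_i:=\sigma_i(\widehat Y_i).
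\]

\paragraph{Error.}
The conditional mean of $\widehat Y_i$ is $A_i\widehat H_{i-1}$, so
\[
\E\|\widehat Y_i-A_iH_{i-1}\|^2\le s_i^2\,\E\|\widehat H_{i-1}-H_{i-1}\|^2+t_i\beta_is_i\,\E\|\widehat H_{i-1}\|.
\]
Let $\xi_i:=G_i(\E\|\widehat H_i-H_i\|^2)^{1/2}$. Since $G_{i-1}\E\|\widehat H_{i-1}\|\le B+\xi_{i-1}$, multiplying by $(\rho_iG_i)^2$ gives
\[
\xi_i^2\le\xi_{i-1}^2+t\beta_i(B+\xi_{i-1}).
\]
By induction, $\xi_i^2\le2tB\sum_{j\le i}\beta_j\le2tS\|X\|=\eps^2/2$; this also supplies the bound $\xi_i\le B$ needed at the next step.

\paragraph{Counting.}
The total $N:=\sum_{i,j,l}|N_{ijl}|$ satisfies
\[
\E N\le\sum_i\frac{\beta_is_i\E\|\widehat H_{i-1}\|}{t_i}\le\frac{4B}t\sum_i\beta_i\le\frac{N_*}2,
\qquad N_*:=\frac{32S^2\|X\|^2}{\eps^2}.
\]
Thus $\|\widehat H_L-H_L\|^2/\eps^2+N/N_*$ has mean at most $1$, and some outcome has both error at most $\eps$ and $N\le N_*$. Record this outcome by listing each symbol $(i,j,l,\operatorname{sign}N_{ijl},p_i)$ exactly $|N_{ijl}|$ times. The list determines $\widehat H_1,\dots,\widehat H_L$ in turn, with no other knowledge of $\cA$; a layer without symbols does not need its $p_i$. Counting a blank, there are at most $2LW^2(2LJ+1)+1\le7L^2W^2J$ symbols, and hence at most $(7L^2W^2J)^{N_*}$ lists. \qed

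\subsection{Selecting, sampling, and rounding neurons}

The first tool is the main theorem of \citet{GS}, stated for rows.

\begin{lemma}\label{lem:select}
For any matrix $H$ and integers $q\ge r\ge1$, some set of at most $q$ rows of $H$ has a span $E$ satisfying
\[
\|HP_E^\perp\|^2\le\frac{q+1}{q+1-r}\min_{\operatorname{rank}B\le r}\|H-B\|^2 .
\]
\end{lemma}

The second is approximate matrix multiplication \citep{DKM}.

\begin{lemma}\label{lem:sample}
Given matrices $A,\Delta$ and an integer $N\ge1$, there is a random matrix $Z$ with $\E Z=A\Delta$ and $\E\|Z-A\Delta\|^2\le\|A\|^2\|\Delta\|^2/N$, whose rows lie in the span of $N$ randomly chosen rows of $\Delta$.
\end{lemma}
\begin{proof}
Assume $A\neq0$, and draw $j$ with probability $\pi_j:=\|A_{:,j}\|^2/\|A\|^2$. The matrix $A_{:,j}\Delta_{j,:}/\pi_j$ has mean $A\Delta$ and expected squared norm at most $\|A\|^2\|\Delta\|^2$. Average $N$ independent copies.
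\end{proof}

The third is an unbiased variant of the activation cover of \citet{Shamir}. For admissible $\phi$, let $D_\phi(z):=|z|-|\phi(z)|$. This function is nonnegative and $2$-Lipschitz, and
\begin{equation}\label{eq:defect}
D_\phi(z)^2\le z^2-\phi(z)^2 .
\end{equation}

\begin{lemma}\label{lem:act}
Let $u\in\R^n$ be a unit vector and let $\alpha,\eta\in(0,1]$. There is a set $\cG(u,\alpha,\eta)\subseteq\R^n$ of log cardinality at most $C\alpha^{-1}\ln(2n)\ln(2n/\eta)$ with the following property. For every admissible $\phi$, some random element $g$ of this set satisfies $\E g=\phi(u)$ and, surely,
\[
\|g-\phi(u)\|^2\le\eta^2+\alpha^2\|D_\phi(u)\|^2 .
\]
\end{lemma}
\begin{proof}
Put $a_t:=|u_t|-\phi(u_t)$ and $b_t:=|u_t|+\phi(u_t)$. These lie in $[0,2]$, and $\min\{a_t,b_t\}=D_\phi(u_t)$. On each of the index sets $\{u_t\ge0\}$ and $\{u_t<0\}$, both are nondecreasing functions of $|u_t|$.

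Let the grid $\Gamma$ consist of $0$ and the points $(\eta/\sqrt n)(1+\alpha)^j$, $j\ge0$, up to the first that exceeds $2$. Then $|\Gamma|\le C\alpha^{-1}\ln(2n/\eta)$. For $z\in[0,2]$, let $z^-\le z<z^+$ be consecutive grid points, so that $z^+-z^-\le\max\{\eta/\sqrt n,\alpha z^-\}$. Draw a single uniform $\vartheta\in[0,1]$. Let $\tilde z:=z^+$ if $z-z^->\vartheta(z^+-z^-)$, and $\tilde z:=z^-$ otherwise. The map $z\mapsto\tilde z$ is nondecreasing, and $\E\tilde z=z$. Define
\[
g_t:=\begin{cases}|u_t|-\tilde a_t&\text{if }a_t^-\le b_t^-,\\ \tilde b_t-|u_t|&\text{otherwise.}\end{cases}
\]
The choice of case does not depend on $\vartheta$, so $\E g_t=\phi(u_t)$. Also $|g_t-\phi(u_t)|\le\max\{\eta/\sqrt n,\alpha D_\phi(u_t)\}$, which gives the error bound.

Given $u$, the vector $g$ is determined by $a^-,b^-,\tilde a,\tilde b$. These amount to eight monotone $\Gamma$-valued sequences of known lengths at most $n$, and each has at most $(n+1)^{|\Gamma|}$ possibilities. Let $\cG(u,\alpha,\eta)$ consist of all the resulting vectors.
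\end{proof}

\subsection{Pushing a hierarchy of subspaces through the network}

The next lemma is the main step toward Theorem~\ref{thm:coverB}.

\begin{lemma}\label{lem:subspace}
Fix $X$ with $\|X\|\le1$, a profile $(R_1,\dots,R_L)$, and an integer $T\ge1$. Put $K:=1600(T+1)$ and $\omega:=T+\ln(2nL)$. There is a family $\mathfrak E$ of tuples $(E_0,\dots,E_T)$ of subspaces of $\R^n$, with
\[
\dim E_p\le5KR_L2^p,\qquad\ln|\mathfrak E|\le C\omega^42^T\sum_{i=1}^{L-1}R_iR_{i+1},
\]
such that the following holds. If $Y^*$ is the output of a normalized network with this profile, then some random tuple in $\mathfrak E$ satisfies $\E\|Y^*P_{E_p}^\perp\|^2\le12\cdot2^{-p}$ for all $0\le p\le T$.
\end{lemma}

\begin{proof}
Set $\eta:=2^{-T/2}/L$. For every subspace $E$, fix an $\eta$-net of its unit sphere, consisting of at most $(3/\eta)^{\dim E}$ unit vectors in $E$. For $0\le l\le T$, define the dictionary
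\[
\cD_l(E):=\{0\}\cup\bigcup_{u\text{ in the net of }E}\cG\big(u,\,2^{-l/2}/4,\,\eta/4\big).
\]
These objects do not depend on the network.

Now fix a normalized network, with pre-activations $Y_1^*:=A_1X^\top$ and $Y_{i+1}^*:=A_{i+1}\sigma_i(Y_i^*)$, so that $Y^*=Y_L^*$. The proof constructs random matrices $Y_i$ and random subspaces $E_{i,0},\dots,E_{i,T}$ such that, surely,
\begin{equation}\label{eq:invariant}
\dim E_{i,p}\le5KR_i2^p\quad\text{for all }p,\qquad\text{and the rows of $Y_i$ lie in }E_{i,T}.
\end{equation}
Only the subspaces will be counted. The quantities to control are
\[
m_i:=\E\|Y_i\|^2,\qquad
\tau_i:=\max_{0\le p\le T}2^p\,\E\|Y_iP_{E_{i,p}}^\perp\|^2,\qquad
\xi_i:=\big(\E\|Y_i-Y_i^*\|^2\big)^{1/2}.
\]

\paragraph{Step 1: the first layer.}
Let $E_{1,p}$ be spanned by the leading $\min\{n,5KR_12^p\}$ vectors of a fixed ordered eigenbasis of $XX^\top$, and let $Y_1:=Y_1^*P_{E_{1,T}}$. The eigenvalues sum to at most $1$, so
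\[
\|Y_1^*P_{E_{1,p}}^\perp\|^2\le\|A_1\|^2\|X^\top P_{E_{1,p}}^\perp\|_\sigma^2\le2^{-p}/(5K).
\]
These subspaces are nested. Hence $m_1\le1$, $\tau_1\le1/(5K)$, and $\xi_1^2\le2^{-T}/(5K)$.

\paragraph{Step 2: activations at every resolution.}
Suppose layer $i<L$ has been constructed. Abbreviate $A:=A_{i+1}$, $R:=R_{i+1}$, and $\sigma:=\sigma_i$. Let $\phi_j$ be the activation of neuron $j$, and let $D$ apply $D_{\phi_j}$ to row $j$ of a matrix.

For each $0\le l\le T$, define matrices $V_l$ and $H_l$ row by row. Let $\lambda$ be the norm of row $j$ of $Y_iP_{E_{i,l}}$. If $\lambda=0$, row $j$ of both matrices is zero. Otherwise, let $u$ be a point of the net of $E_{i,l}$ nearest to the direction of that row. Draw $g\in\cD_l(E_{i,l})$ by applying Lemma~\ref{lem:act} to $u$ and the admissible function $z\mapsto\phi_j(\lambda z)/\lambda$. Row $j$ of $V_l$ is $\lambda u$, and row $j$ of $H_l$ is $\lambda g$.

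Put $V:=V_T$ and $G:=\sigma(V)$. Then $\|V_l\|\le\|Y_i\|$, and \eqref{eq:invariant} gives $\|V\|=\|Y_i\|$ and $\|V-Y_i\|\le\eta\|Y_i\|$. Given the construction through layer $i$, the mean of $H_T$ is $G$. Define
\[
e_i:=\E\big(\|V\|^2-\|G\|^2\big)+\E\big(\|G\|^2-\|AG\|^2\big)=m_i-\E\|AG\|^2,
\qquad w_i:=e_i+\tau_i+\frac{m_i}{L^2}.
\]
Both summands of $e_i$ are nonnegative. In particular, \eqref{eq:defect} gives $\E\|D(V)\|^2\le e_i$.

The rows of $V_l$ lie in $E_{i,l}$, so by Pythagoras $\E\|Y_i-V_l\|^2\le2^{-l}\tau_i+\eta^2m_i\le2^{-l}w_i$. It follows that
\[
\E\|V-V_l\|^2\le4\cdot2^{-l}w_i,\qquad
\E\|D(V_l)\|^2\le2e_i+8\,\E\|V-V_l\|^2\le34w_i .
\]
Lemma~\ref{lem:act}, summed over the rows, gives
\[
\E\|H_l-\sigma(V_l)\|^2\le\tfrac1{16}\big(\eta^2m_i+2^{-l}\,\E\|D(V_l)\|^2\big).
\]
This is at most $3\cdot2^{-l}w_i$ for every $l$, and at most $2^{-T}w_i/16$ for $l=T$. Since $\sigma$ is $1$-Lipschitz,
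\begin{equation}\label{eq:H}
\E\|H_l-G\|^2\le14\cdot2^{-l}w_i,\qquad\E\|H_T-G\|^2\le2^{-T}w_i/16 .
\end{equation}

\paragraph{Step 3: a telescoping sum.}
Let $\Pi$ project onto the right singular vectors of $A$ whose squared singular values exceed $1/2$. Its rank is at most $2R$, and $I-A^\top A\succeq(I-\Pi)/2$. Thus $\E\|(I-\Pi)G\|^2\le2e_i$. By Lemma~\ref{lem:select}, some set of at most $4R$ rows of $H_0$ has a span $F$ with $\|H_0P_F^\perp\|^2\le2\|(I-\Pi)H_0\|^2$. Write
\[
H_T=H_0P_F+\sum_{l=0}^T\Delta_l,\qquad\Delta_0:=H_0P_F^\perp,\qquad\Delta_l:=H_l-H_{l-1}\quad(l\ge1).
\]
By \eqref{eq:H}, $\E\|\Delta_0\|^2\le4\,\E\|(I-\Pi)G\|^2+4\,\E\|H_0-G\|^2\le64w_i$, while $\E\|\Delta_l\|^2\le84\cdot2^{-l}w_i$ for $l\ge1$. In all cases,
\begin{equation}\label{eq:Delta}
\E\|\Delta_l\|^2\le100\cdot2^{-l}w_i .
\end{equation}

\paragraph{Step 4: the next layer.}
Condition on everything so far. Independently for all $0\le p,l\le T$, let $Z_{p,l}$ be the estimate of $A\Delta_l$ from Lemma~\ref{lem:sample} with $N_{p,l}:=\lceil KR2^{p-l}\rceil$ samples. Define
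\[
Z_p:=AH_0P_F+\sum_{l=0}^TZ_{p,l},\qquad Y_{i+1}:=Z_T .
\]
Each $Z_p$ has conditional mean $AH_T$. By conditional independence and \eqref{eq:Delta},
\begin{equation}\label{eq:Z}
\E\|Z_p-AH_T\|^2\le\sum_{l=0}^T\frac{R\cdot100\cdot2^{-l}w_i}{KR2^{p-l}}=\frac{2^{-p}w_i}{16}.
\end{equation}
Let $E_{i+1,p}$ be spanned by $F$ together with, for every $l$ and every index $j$ sampled for $Z_{p,l}$, row $j$ of $H_l$ and (if $l\ge1$) row $j$ of $H_{l-1}$. This subspace contains the rows of $Z_p$. Its dimension is at most
\[
4R+2\sum_lN_{p,l}\le4R+4KR2^p+2(T+1)\le5KR2^p,
\]
so \eqref{eq:invariant} holds at layer $i+1$.

Since $\|Y_{i+1}P_{E_{i+1,p}}^\perp\|\le\|Z_T-Z_p\|$, conditional independence and \eqref{eq:Z} bound $\tau_{i+1}$. Moreover, $Z_T-AH_T$ is uncorrelated with $A(H_T-G)$, so \eqref{eq:H} and \eqref{eq:Z} bound the distance from $Y_{i+1}$ to $AG$. The results are
\begin{equation}\label{eq:step}
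\tau_{i+1}\le w_i/8,\qquad\E\|Y_{i+1}-AG\|^2\le2^{-T}w_i/8 .
\end{equation}
Given the construction through layer $i$, the mean of $Y_{i+1}$ is $AG$.

\paragraph{Step 5: summing over layers.}
Unbiasedness and \eqref{eq:step} give $m_{i+1}\le m_i-e_i+w_i/8$. The potential $\Phi_i:=m_i+\tau_i$ therefore satisfies
\[
\Phi_{i+1}\le m_i-e_i+\tfrac14w_i=m_i+\tau_i+\frac{m_i}{L^2}-\tfrac34w_i\le(1+L^{-2})\Phi_i-\tfrac34w_i .
\]
Now $(1+L^{-2})^{L-1}\Phi_1\le\exp(1/4)(1+1/(5K))\le3/2$, and $\Phi_L\ge0$. Unrolling the recursion yields
\[
\Phi_i\le3/2\quad\text{for all }i,\qquad\sum_{i<L}w_i\le2 .
\]
Next, $\|AG-Y_{i+1}^*\|\le\|V-Y_i^*\|\le\|Y_i-Y_i^*\|+\eta\|Y_i\|$. Using unbiasedness again,
\[
\xi_{i+1}^2\le(\xi_i+\sqrt2\,\eta)^2+2^{-T}w_i/8 .
\]
Since $(\sqrt a+b)^2+v\le(\sqrt{a+v}+b)^2$ for $a,b,v\ge0$, induction gives
\[
\xi_L\le\Big(\xi_1^2+\frac{2^{-T}}8\sum_{i<L}w_i\Big)^{1/2}+\sqrt2\,L\eta\le2\cdot2^{-T/2}.
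\]
Consequently $\E\|Y_L^*P_{E_{L,p}}^\perp\|^2\le2\xi_L^2+2\cdot2^{-p}\tau_L\le12\cdot2^{-p}$.

\paragraph{Step 6: counting.}
The tuple at layer $1$ does not depend on the network. Given the tuple at layer $i$, every row of $H_l$ is a scalar multiple of a member of $\cD_l(E_{i,l})$. By \eqref{eq:invariant} and Lemma~\ref{lem:act},
\[
\ln|\cD_l(E_{i,l})|\le1+5KR_i2^l\ln(3/\eta)+C2^{l/2}\ln(2n)\ln(8n/\eta)\le C\omega^2R_i2^l .
\]
Nonzero scalars do not affect spans, and each dictionary contains $0$. The tuple at layer $i+1$ is thus determined by $4R_{i+1}$ members of the dictionary at level $0$ and, for each $(p,l)$, by $N_{p,l}$ members of each of the dictionaries at levels $l$ and (if $l\ge1$) $l-1$. Over all networks and all outcomes, the logarithm of the number of choices is at most
\[
C\omega^2R_i\Big(4R_{i+1}+2\sum_{p,l}(KR_{i+1}2^p+2^l)\Big)\le C\omega^4R_iR_{i+1}2^T .
\]
Let $\mathfrak E$ be the set of tuples that can occur at layer $L$, and sum over $i$.
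\end{proof}

\subsection{Proof of the stable rank covering bound (Theorem~\ref{thm:coverB})}

Let $T$ be the least integer with $24\cdot2^{-T}\le\eps^2/4$. Every allowed profile has $\sum_iR_i\le Q$, so there are at most $2^Q$ profiles, and it suffices to treat one.

Let $Y^*$ be the output of a network with this profile, so $\|Y^*\|\le1$. By Lemma~\ref{lem:subspace}, some tuple in $\mathfrak E$ satisfies
\begin{equation}\label{eq:tuple}
2^T\|Y^*P_{E_T}^\perp\|^2+\frac1{T+1}\sum_{p=0}^T2^p\|Y^*P_{E_p}^\perp\|^2\le24 .
\end{equation}
Let $P_p$ project onto $E_0+\dots+E_p$, let $P_{-1}:=0$, and put
\[
Z:=\sum_{p=0}^T2^{-p/2}(P_p-P_{p-1}),\qquad B:=\sum_{p=0}^T2^{p/2}\,Y^*(P_p-P_{p-1}).
\]
The differences $P_p-P_{p-1}$ are mutually orthogonal projections of rank at most $\dim E_p$. Hence $BZ=Y^*P_T$, and \eqref{eq:tuple} gives
\[
\|Y^*-BZ\|\le\eps/2,\qquad\|B\|^2\le1+48(T+1),\qquad\|Z\|^2\le5KR_L(T+1).
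\]
The matrix $Z$ depends only on the tuple, so it remains to cover the possible $B$ in the seminorm $B\mapsto\|BZ\|_{\infty,2}$.

The dual Sudakov inequality \citep[Section 3.3]{LT} states that, for a seminorm $\nu$ on a Euclidean space, the ball of radius $a$ has an $\eps$-cover in $\nu$ of log cardinality at most $Ca^2(\E\,\nu(\Xi))^2/\eps^2$, where $\Xi$ is standard Gaussian. Here $\Xi$ is a $k\times n$ matrix, and
\[
\E\|\Xi Z\|_{\infty,2}^2=\sum_t\E\max_{j\le k}\langle\Xi_{j,:},Z_{:,t}\rangle^2\le C\ln(2k)\|Z\|^2 .
\]
For each tuple, this gives an $(\eps/2)$-cover of log cardinality at most $CT^3R_L\ln(2k)/\eps^2$. Add $\ln|\mathfrak E|$ and $Q\ln2$, and use $\|\cdot\|_{\infty,2}\le\|\cdot\|$. \qed

\subsection{Proofs of Corollary~\ref{cor:rad} and Theorem~\ref{thm:main}}

Let $\psi_1,\dots,\psi_n:\R^k\to\R$ be $1$-Lipschitz with respect to $\|\cdot\|_\infty$. The first claim is that
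\begin{equation}\label{eq:radB}
n\,\Rad\big(\{(\psi_t(V_{:,t}))_{t\le n}:V\in\cH(Q)\}\big)\le C\sqrt Q\,\ln^3(2nk).
\end{equation}
The set on the left has diameter at most $2$. If $L>n$, the left side is at most $2\sqrt n\le2\sqrt Q$. If $L\le n$, apply Theorem~\ref{thm:coverB} and \eqref{eq:dudley} with $\alpha=1/\sqrt n$, noting that one ball suffices for $\eps\ge1$.

Next consider a network with coordinate-wise nonlinearities and $\|A_i\|_\sigma\le a_i$. The case $X=0$ is trivial, so let $c_i:=\|X\|\prod_{j\le i}a_j\prod_{j<i}\rho_j>0$. Replace $X$ by $X/\|X\|$, each $A_i$ by $A_i/a_i$, and each activation $\phi$ of hidden layer $i$ by $z\mapsto\phi(c_iz)/(c_i\rho_i)$. The result is a normalized network, whose output is the original final pre-activation divided by $c_L$. Taking $R_i=\lceil f_i^2/a_i^2\rceil$ in \eqref{eq:radB} proves Corollary~\ref{cor:rad}.

\paragraph{Fixed constraints in part (b).}
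Fix $\gamma$, and consider the networks with $\Lambda_\cA\le\lambda$ and $Q_\cA\le Q$. Normalize with $a_i=s_i$ and $R_i=\lceil r_i\rceil\le2r_i$. The set $\cH(4Q)$ is closed under multiplication by scalars in $[0,1]$, so all final pre-activations lie in $(\lambda\|X\|/\rho_L)\cH(4Q)$. The map $v\mapsto\ell_\gamma(\sigma_L(v),y_t)$ is $(2\rho_L/\gamma)$-Lipschitz with respect to $\|\cdot\|_\infty$. By \eqref{eq:radB}, the Rademacher term in Lemma~\ref{lem:margin} is at most
\[
C\frac{\|X\|\lambda\sqrt Q}{\gamma n}\ln^3(nk).
\]

\paragraph{Fixed constraints in part (a).}
Fix $\gamma$, $S$, and $J$, and consider the class in Theorem~\ref{thm:coverA}. Its loss vectors lie in $[0,1]^n$ and are $(2/\gamma)$-Lipschitz images of its output matrices. By \eqref{eq:dudley} with $\alpha=1$ and $D=\sqrt n$, the Rademacher term is at most
\[
\frac C{\sqrt n}+C\frac{\|X\|S}{\gamma n}\ln(n)\sqrt{\ln(LWJ)}.
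\]

\paragraph{Union bound.}
For each integer $J\ge2$, apply Lemma~\ref{lem:margin} to all of the above classes in which $(\gamma,S)$, respectively $(\gamma,\lambda,Q)$, are integer powers of two in $[2^{-J},2^J]$. Allow each the failure probability $\delta/(2J^2(2J+1)^3)$. These probabilities sum to at most $\delta$. Given any network and margin, round $\gamma$ down and round $S_\cA,\Lambda_\cA,Q_\cA$ up to powers of two. This changes the complexity terms by constant factors and does not increase $\hR_\gamma$. Theorem~\ref{thm:main} follows. \qed

\subsection{A local decoder with small spectral norms}

From here on, constants may depend on $\kappa$. Write $[m]:=\{1,\dots,m\}$ and $z_+:=\max\{z,0\}$.

\begin{lemma}\label{lem:decoder}
Let $\kappa\in(0,1)$. For each $m\ge1$ there are an integer $N\le Cm$ and a three-layer ReLU network $g:\R^N\times\R^m\times\R\to\R$, with width at most $Cm^{1+\kappa}$ and product of spectral norms at most $Cm^\kappa$, such that the following holds. For every table $y\in\{\pm1\}^{m\times m}$, some $U\in\{\pm1\}^{N\times m}$ with $\|U\|_\sigma\le C\sqrt N$ satisfies
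\[
g\big(U\mathbf e_j/\sqrt N,\ \mathbf e_a,\ 1\big)=y_{aj}\qquad\text{for all }a,j\in[m].
\]
\end{lemma}

\begin{proof}
\emph{The code.} Fix a power of two $D\ge3/\kappa$. Let $h\ge1$ be the least power of two with $h^D\ge m$, and set $q:=Dh$ and $N_0:=q^D$. Then $m\le N_0\le Cm$. The codewords are the vectors
\[
v(z)=(-1)^{\operatorname{Tr}P(z)},\qquad z\in\F_q^D,
\]
where $P$ is a polynomial over $\F_q$ of degree less than $h$ in each variable, and $\operatorname{Tr}:\F_q\to\F_2$ is the trace. They form a group under entry-wise multiplication. The total degree of $P$ is at most $q-2$, and $\sum_{\lambda\in\F_q}\lambda^e=0$ for $0\le e\le q-2$. Hence $\sum_\lambda P(a+\lambda z)=0$, and
\begin{equation}\label{eq:local}
v(a)=\prod_{\lambda\ne0}v(a+\lambda z)\qquad\text{for all }a,z\in\F_q^D .
\end{equation}
Splitting $\F_q$ into $D$ sets of size $h$ splits $\F_q^D$ into $\mu:=D^D$ product grids. By interpolation, a uniformly random codeword has independent uniform signs on any one grid. Identify $[m]$ with a subset of one grid.

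\emph{Good matrices.} Let $U_0$ have $m$ independent uniform codewords as its columns. H\"older's inequality over the $\mu$ grids gives $\E\exp\langle B,U_0\rangle\le\exp(\mu\|B\|^2/2)$ for every matrix $B$. Let $\chi_a(z):=(-1)^{\operatorname{Tr}\langle a,z\rangle}$, and let $H$ be the symmetric orthogonal Hadamard matrix with columns $\chi_a/\sqrt{N_0}$. Take a union bound over $1/4$-nets of the unit spheres of $\R^{N_0}$ and $\R^m$, and another over the entries of $HU_0$. With probability greater than $1/2$,
\[
\|U_0\|_\sigma\le C\sqrt{N_0}\qquad\text{and}\qquad\max_{z,j}|(HU_0)_{zj}|\le\tau:=C\sqrt{\ln N_0}.
\]
Call such a matrix \emph{good}. If a set contains more than half of a finite group, then every group element is a product of two of its members. Given $y$, choose a matrix of codewords whose rows indexed by $[m]$ form $y$, and write it as the entry-wise product of good matrices $U'$ and $U''$. Stack $U'$ and $U''$ to obtain $U$, with $N:=2N_0$.

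\emph{First layer: translation.} Let $v',v''$ be the $j$th columns of $U',U''$. For each $v\in\{v',v''\}$, the first layer computes the positive and negative parts of
\[
Hv/\sqrt{N_0}+\tau H\mathbf e_a=(Hv+\tau\chi_a)/\sqrt{N_0}.
\]
It also passes on the constant $1$. Its matrix has norm at most $C\tau$. Since $\|Hv\|_\infty\le\tau$,
\[
|Hv+\tau\chi_a|-\tau\mathbf 1=\chi_a\odot Hv,\qquad H(\chi_a\odot Hv)=v(a+\cdot),
\]
where $\odot$ is the entry-wise product. Thus $v(a+\cdot)/\sqrt{N_0}$ is a fixed linear function of the first hidden layer, of norm at most $C\tau$.

\emph{Second and third layers: parity.} Let $\nu(z)\in\{0,\dots,2q-2\}$ count the negative signs among $v'(a+\lambda z)$ and $v''(a+\lambda z)$, over all $\lambda\ne0$. By \eqref{eq:local}, $(-1)^{\nu(z)}=y_{aj}$ for every $z$. Each map $z\mapsto\lambda z$ is a permutation, so $\nu/\sqrt{N_0}$ is a fixed linear function of the first hidden layer, of norm at most $Cq\tau$.

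The second layer computes the constant $1$ and the units $(\nu(z)-t)_+/\sqrt{N_0}$, for all $z$ and all $0\le t\le2q-3$. Its matrix has norm at most $Cq^{3/2}\tau$. The output layer averages over $z$ the identity
\[
(-1)^{\nu(z)}=1-2\,\nu(z)_++4\sum_{t=1}^{2q-3}(-1)^{t+1}(\nu(z)-t)_+ ,
\]
which takes a weight vector of norm at most $C\sqrt q$. The product of the three norms is at most $Cq^2\tau^2\le Cq^3\le Cm^\kappa$, and the width is at most $CqN_0\le Cm^{1+\kappa}$.
\end{proof}

\subsection{Proof of the lower bounds (Theorem~\ref{thm:lower})}

It suffices to prove (i) and (ii) with fixed multiples of $\kappa$ in the exponents. All inputs below have norm at most $2$. By positive homogeneity, scaling them into the unit ball costs a constant factor in (i) and (ii).

\paragraph{Part (i).}
Take $m:=\lfloor c_0W^{1/(1+\kappa)}\rfloor$ and $m':=\lfloor c_0L^{1/(1+\kappa)}\rfloor$ for a small constant $c_0$. Absorb $U/\sqrt N$ into the first matrix of Lemma~\ref{lem:decoder}, and rescale. For a fixed $P$ with $1\le P\le Cm^\kappa$, every $m\times m$ sign table $y$ then has a three-layer network, with matrices $B_1,B_2,B_3$ of spectral norm at most $1$, that maps $(\mathbf e_j,\mathbf e_a,1)$ to $y_{aj}/P$. The inputs are nonnegative, so identity layers can be prepended to reach depth $L$. This proves the claim when $m'=0$, since $L$ is then bounded.

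Otherwise, apply Lemma~\ref{lem:decoder} with $m'$ to obtain a decoder $g'$ with code length $N'$. For small $c_0$, $3N'+3\le L$. The inputs are $(\mathbf e_j,\mathbf e_a,\mathbf e_t,1)$ for $(j,a,t)\in[m]^2\times[m']$. Given labels $y_{jat}$, choose for each $(j,a)$ a vector $v^{ja}\in\{\pm1\}^{N'}$ such that $g'(v^{ja}/\sqrt{N'},\mathbf e_t,1)=y_{jat}$ for all $t$.

For each $p\in[N']$, use one block of three layers. Let $B_1,B_2,B_3$ compute the table $(v^{ja}_p)_{a,j}$, with $B_1$ padded by zero columns. The block has matrices
\[
\begin{pmatrix}I\\B_1/\sqrt{N'}\end{pmatrix},\qquad
\begin{pmatrix}I&0\\0&B_2\end{pmatrix},\qquad
\begin{pmatrix}I&0\\0&B_3/\sqrt2\\0&-B_3/\sqrt2\end{pmatrix}.
\]
It preserves its nonnegative input and appends two nonnegative coordinates whose difference is $v^{ja}_p/(P\sqrt{2N'})$. The spectral norms of all $N'$ blocks multiply to at most $(1+1/N')^{N'/2}\le2$.

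After the last block, a linear map of norm at most $2P$ produces $(v^{ja}/\sqrt{N'},\mathbf e_t,1)$. Absorb this map into the first matrix of $g'$, and prepend identity layers as needed. The network outputs $y_{jat}$, its product of spectral norms is at most $CW^{2\kappa}$, and its width is at most $C(m^{1+\kappa}+(m')^{1+\kappa})\le W$. The number of points is $m^2m'\ge cW^{2-3\kappa}L$. Dividing the last matrix by $CW^{2\kappa}$ finishes the proof.

\paragraph{Part (ii).}
Apply Lemma~\ref{lem:decoder} with $m:=\lfloor c_0b^2\rfloor$, where $c_0$ is small enough that $\frac\pi2(1+\sqrt N)\le b$. The inputs are $(1,0,\mathbf e_a,1)\in\R\times\R^{2N}\times\R^m\times\R$ for $a\in[m]$. Given labels $y_a$, choose $v\in\{\pm1\}^N$ with $g(v/\sqrt N,\mathbf e_a,1)=y_a$ for all $a$. The vector $u:=(v_+,(-v)_+)/\sqrt N$ is nonnegative, with $\|u\|=1$ and $\|u\|_1=\sqrt N$.

Let $A_i$ rotate $(1,0,0,0)$ toward $(0,u,0,0)$ by the angle $\theta_i:=\pi b_i/(2b)$, fixing the orthogonal complement of their plane. On this plane, $A_i-I$ is $2\sin(\theta_i/2)$ times a rotation. Therefore
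\[
\|A_i^\top-I\|_{2,1}\le\theta_i(1+\sqrt N)\le b_i,\qquad
\sum_i\|A_i-I\|\le\sqrt2\sum_i\theta_i\le3 .
\]
The angles sum to $\pi/2$, so all states are nonnegative and the ReLUs leave them unchanged. The state after $L$ layers is $(0,u,\mathbf e_a,1)$. A fixed linear map of norm $\sqrt2$ sends it to $(v/\sqrt N,\mathbf e_a,1)$. Absorb this map into $g$, and scale the three resulting matrices to spectral norm $1$. The margin is at least $cb^{-2\kappa}$ and the width is at most $Cb^{2+2\kappa}$.

\paragraph{Part (iii).}
Three standard facts are needed. By comparing volumes, the unit ball of $\R^m$ contains $2^m$ points at mutual distance at least $1/2$. By the Gilbert--Varshamov bound, for some $L'\ge\max\{1,c_0L\}$ there is an encoding $\mathrm{Enc}:\{\pm1\}^{L'}\to\{\pm1\}^L$ with Hamming distance at least $L/4$. By McShane's theorem, a real $1$-Lipschitz function on a subset of a Euclidean space has a $1$-Lipschitz extension to the whole space.

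Let $m:=\lfloor b^2L/4\rfloor$ and $D:=\lceil\log_2(mL')\rceil$. In the respective unit balls, choose $1/2$-separated points $v(w)\in\R^m$ for $w\in\{\pm1\}^m$, and $z_{jt}\in\R^D$ for $(j,t)\in[m]\times[L']$. Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$ and $\psi(1,z_{jt},v(w))=w_j/4$.

States have the form $(a,z,h)\in\R\times\R^D\times\R^L$, and the inputs are $(1,z_{jt},0)$. Given labels $y_{jt}$, let $w^i\in\{\pm1\}^m$ list the $i$th bits of the words $\mathrm{Enc}(y_{j,:})$, $j\in[m]$. For $i\le L$, define
\[
A_i(a,z,h):=\big(a,z,h,\ a\,v(w^i)/\sqrt L\big).
\]
Let $\sigma_i(a,z,h,u)$ be the state $(a,z,h)$ with $h_i$ overwritten by $\psi(a,z,\sqrt L\,u)/\sqrt L$. Then $1\le s_i^2\le1+1/L$, and $\sigma_i$ is $\sqrt{1+1/L}$-Lipschitz. When $b/L$ exceeds a large constant,
\[
\beta_i\le1+D+L+\sqrt{m/L}\le b .
\]

After $L$ layers the state is $(1,z_{jt},\mathrm{Enc}(y_{j,:})/(4\sqrt L))$, and it determines $y_{jt}$. Over all inputs and labelings, distinct states of this form are at distance at least $1/4$ from one another and from $0$. Hence one fixed $1$-Lipschitz function $\sigma_{L+1}$, vanishing at $0$, sends each of them to $y_{jt}/8$. Take $A_{L+1}:=I$. Then $\Lambda_\cA\le(1+1/L)^L\le3$, the width is at most $b^3$, and there are $mL'\ge cb^2L^2$ points. Finally, halve the inputs, double $A_1$, and divide $\sigma_{L+1}$ by $6$. This leaves every $\beta_i$ unchanged, and gives $\Lambda_\cA\le1$ with margin $1/48$. \qed

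\end{document}
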